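# Compressive Sensing of Compressible Pulse Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—The compressive sensing (CS) theory of pulse streams concerns signals $z=x*h\in\mathbb R^N$ whose spike train $x$ and impulse response $h$ are both sparse. We ask what remains when the two factors are only compressible, i.e., when $\|x\|_p,\|h\|_q\le 1$ with $1\le p\le q\le 2$. Convolution can destroy compressibility: already for $p=q=4/3$, the signal $z$ may have no useful sparse approximation.**

**We obtain three results. (i) For $C\log^3N\le M\le N/4$, the minimax $\ell_2$ error from $M$ nonadaptive random linear measurements of a fixed signal is, up to logarithmic factors,**
$$M^{1/2-1/q}\,(N/M)^{\max(0,\;3/2-1/p-1/q)}.$$
**A designed random matrix attains this with polynomial-time decoding. Thus, whenever $1/p+1/q\ge 3/2$, a convolution is essentially as easy to sense as its less compressible factor. (ii) In that range, for $1<q<2$ and $M$ above a power of $\log N$, Gaussian measurements with exhaustive decoding give error $O((\log N/M)^{1/q-1/2})$. (iii) In the same range, for $p>1$ and large prime $N$, well-conditioned sparse expansions in any dictionary of polynomial size fall polynomially short of this rate.**

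## I. INTRODUCTION

An acquisition system can save measurements only if it has a concise model of its input. In Compressive Sensing (CS), the basic model is sparsity: a length-$N$ signal with $K$ nonzeros is determined by $O(K\log N)$ random projections [3]. Physical signals are rarely exactly sparse, so the theory depends on an extension to *compressible* signals, whose sorted coefficients merely decay. The extension works because a compressible signal is close to a sparse one.

Hegde and Baraniuk [1], [2] proposed a more refined model. A *pulse stream* is the convolution $z=x*h$ of an $S$-sparse spike train with an unknown $F$-sparse impulse response. It can have $SF$ nonzeros, yet their sampling bound grows only with $S+F$. Here too, exact sparsity is an idealization: a star field contains many faint sources, and a multipath channel has many weak echoes. This suggests a question: *how many measurements does a pulse stream need if its two factors are only compressible?*

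The usual extension breaks down. Let $x=h$ be a box of length $s\le N/2$ and height $s^{-3/4}$, so that both factors have unit $\ell_{4/3}$ norm. Every such vector lies within $K^{-1/4}$ of a $K$-sparse vector. However, $x*h$ is a triangle of height $s^{-1/2}$ and energy at least $2/3$. No signal with $s/3$ nonzeros captures more than half of this energy. In particular, no pulse stream with $SF\le s/3$ does. Wavelets would repair this example, but we will see that every dictionary of polynomial size fails on a similar one.

Nevertheless, convolution costs almost nothing in measurements. Any convolution of two unit $\ell_{4/3}$ vectors can be recovered to error $\epsilon$, with high probability and in polynomial time, from
$$M=O\big(\epsilon^{-4}\log^4(2/\epsilon)\,\log^3N\big)$$
random linear measurements. The factor $\epsilon^{-4}$ is necessary even when one of the two vectors is known.

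We make three contributions. First, we define compressible pulse streams and show that sparse approximation cannot explain their behavior (Theorem 1). Second, we bound their metric entropy, which yields guarantees for Gaussian measurements (Theorem 2). The same argument shows that heavily overlapping sparse streams can be approximately recovered from far fewer than $S+F$ measurements. Third, we give one measurement ensemble and one efficient decoder that are optimal, up to logarithmic factors, for all $1\le p\le q\le2$ (Theorems 3 and 4).

Earlier analyses of compressively sampled convolutions start from sparse factors [1], [2], [4], [5]. For compressible factors, the approaches known to us either truncate the factors or combine Young's inequality with recovery results for $\ell_r$ balls [6], [7]. Neither gives a nontrivial guarantee at $p=q=4/3$ with polylogarithmically many measurements. By Theorem 1, the same holds for best-basis approximation [8] in a dictionary of polynomial size. The closest precedents for our entropy bound come from additive combinatorics. Croot and Sisask [9] approximate a convolution by sampling one factor, and Alon and Pham [10] show that small sumsets contain large members of a short list of sets. Our decoder exploits simultaneous concentration in time and frequency, a structure studied by Oymak and Hassibi [11]. Their guarantee concerns exact recovery and uses more measurements than either sparsity level. Other borrowed techniques are credited where they appear.

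Section II collects the tools we need. Section III introduces the model, Section IV treats its embedding, and Section V develops the algorithm. Section VI proves the lower bounds, and Section VII concludes.

## II. BACKGROUND

### A. Convolution in time and frequency

Signals are real and indexed by $\mathbb Z_N$, with $N\ge4$. Convolution is circular, and $\delta_n$ is the unit spike at $n$. The symbols $c,C$ denote positive constants, which are absolute unless a dependence is indicated. Let $\mathcal Fz(\xi)=\sum_n z_ne^{-2\pi in\xi/N}$, and set
$$\|z\|_A=\frac1N\sum_\xi|\mathcal Fz(\xi)|,\qquad \|z\|_{\rm op}=\max_\xi|\mathcal Fz(\xi)|.$$
Fourier inversion, Parseval's identity and Cauchy–Schwarz give
$$\|z\|_\infty\le\|z\|_A\le\|z\|_{\rm op}\le\|z\|_1,\quad \|z\|_2\le\sqrt N\|z\|_A,\quad |\langle w,z\rangle|\le\|w\|_{\rm op}\|z\|_A. \tag{1}$$
For convolutions we have
$$\|x*h\|_2\le\|x\|_{\rm op}\|h\|_2,\quad \|x*h\|_1\le\|x\|_1\|h\|_1,\quad \|x*h\|_A\le\|x\|_2\|h\|_2. \tag{2}$$

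### B. Compressible signals

For $1\le r<2$, a vector in the unit $\ell_r$ ball is within $k^{1/2-1/r}$ of a $k$-sparse vector. With high probability, it can be recovered to that order of accuracy from $O(k\log N)$ random measurements [3], [6].

In such statements the signal is fixed before the matrix is drawn. This is unavoidable for $r>1$. Indeed, let $P$ project onto the row space of a matrix with $M\le\min(N/2,N^{2-2/r})$ rows. Some $n$ has $\|P\delta_n\|_2^2\le M/N$, and then the null vector $v=\delta_n-P\delta_n$ has $\|v\|_r\le2$ and $\|v\|_2\ge1/\sqrt2$. All of our recovery guarantees therefore concern a fixed signal.

### C. Random projections and random sampling

Let $\Phi$ have $M$ rows and i.i.d. entries that are either $\mathcal N(0,1/M)$ or $\pm M^{-1/2}$. For fixed $v,w$ and $0<\delta\le1$, norm concentration [18] and polarization give
$$\mathbb P\big(|\langle\Phi v,\Phi w\rangle-\langle v,w\rangle|>\delta\|v\|_2\|w\|_2\big)\le4e^{-c\delta^2M}. \tag{3}$$

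We also use *Maurey's lemma*. Suppose $v=\sum_j\lambda_j\psi_j$, where $\|\psi_j\|_2\le1$ and $\sum_j|\lambda_j|\le W$. Then $v$ lies within $W/\sqrt k$ of an average of $k$ elements of $\{0,\pm W\psi_j\}$. This follows by drawing the elements independently with mean $v$ and computing the variance.

## III. COMPRESSIBLE PULSE STREAMS

*Definition 1:* For $1\le p\le q\le2$, the *compressible pulse-stream model* is
$$\mathcal C_{p,q}=\{x*h:\ \|x\|_p\le1,\ \|h\|_q\le1\}.$$

Since convolution commutes, the ordering of $p$ and $q$ loses no generality. No separation or support conditions are imposed. Throughout, we write
$$a=\tfrac1p-\tfrac12,\qquad b=\tfrac1q-\tfrac12,\qquad \gamma=a+b-\tfrac12,$$
so that $0\le b\le a\le\frac12$. We define the rate
$$R(k)=k^{-b}\,(N/k)^{\max(0,-\gamma)}. \tag{4}$$

Suppose $\gamma\ge0$. Young's inequality places $\mathcal C_{p,q}$ in the $\ell_r$ ball with $1/r-1/2=\gamma$, so conventional CS gives the rate $k^{-\gamma}$. Our target is $k^{-b}$, and $b>\gamma$ whenever $p>1$.

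### A. Decomposition by scale

Let $\|x\|_p,\|h\|_q\le1$, and let $s,f$ range over the $J=O(\log N)$ powers of two in $[1,N]$. Let $x^*_j$ be the $j$th largest magnitude in $x$. Let $x^{(s)}$ retain the entries of ranks $s,\dots,2s-1$, and put $\alpha_s=s^{1/p}x^*_s$. Define $h^{(f)}$ and $\beta_f=f^{1/q}h^*_f$ in the same way. Then
$$\begin{aligned}\|x^{(s)}\|_1&\le\alpha_ss^{1/2-a},&\quad\|x^{(s)}\|_2&\le\alpha_ss^{-a},\\ \|h^{(f)}\|_1&\le\beta_ff^{1/2-b},&\|h^{(f)}\|_2&\le\beta_ff^{-b}.\end{aligned} \tag{5}$$

We have $\alpha_s\le1$ and $\alpha_s^p\le2\sum_{s/2<j\le s}(x_j^*)^p$. Hence $\sum_s\alpha_s^2\le2$. The same bounds hold for $\beta$.

The stream $x*h$ is the sum of the terms $x^{(s)}*h^{(f)}$. In each term, call the factor with the smaller index *short* and the other *long*, breaking ties arbitrarily. Call $\rho=\max(s,f)/\min(s,f)$ the *ratio* of the term. By Cauchy–Schwarz, for each $\rho$,
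$$\sum_{(s,f)\text{ of ratio }\rho}\alpha_s\beta_f\le4. \tag{6}$$

*Lemma 1:* A term of ratio $\rho$, with short factor $u$ and long factor $w$, satisfies
$$\|u\|_1\|w\|_2\le\alpha_s\beta_fR(\rho). \tag{7}$$
If $\gamma\ge0$, it also satisfies
$$\|u\|_2\|w\|_1\le\alpha_s\beta_f\,\rho^{1/2-b}. \tag{8}$$
If $(p,q)\ne(1,2)$, the sum of all terms with $\rho>k$ has $\ell_2$ norm at most $C_{p,q}R(k)$.

*Proof:* Apply (5) and omit the common factor $\alpha_s\beta_f$. If $u=x^{(s)}$, the two products are at most $s^{-\gamma}\rho^{-b}$ and $s^{-\gamma}\rho^{1/2-b}$. If $u=h^{(f)}$, they are at most $f^{-\gamma}\rho^{-a}$ and $f^{-\gamma}\rho^{1/2-a}$. Now (7) and (8) follow from $a\ge b$ and $1\le\min(s,f)\le N/\rho$.

By (2), (6) and (7), the sum in the last claim has norm at most $4\sum_{\rho>k}R(\rho)$, where $\rho$ runs over powers of two. This series decays geometrically unless $(p,q)=(1,2)$. ∎

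### B. The limits of sparse approximation

We next show that a change of dictionary cannot improve the exponent $\gamma$.

*Theorem 1:* Suppose $\gamma\ge0$. Fix $D\ge1$, $0<\kappa<1/2$ and $\epsilon>0$, and put $K=N^\kappa$. There is a constant $c=c(D,\kappa,\epsilon)>0$ such that the following holds for all sufficiently large primes $N$. For every set $\Psi$ of at most $N^D$ unit vectors, some $z\in\mathcal C_{p,q}$ satisfies
$$\|z\|_2\ge cK^{-(1+\epsilon)\gamma},\qquad \max_{\psi\in\Psi}|\langle z,\psi\rangle|\le\epsilon K^{-1/2}\|z\|_2 .$$

Thus any $K$ orthonormal atoms capture at most an $\epsilon^2$ fraction of the energy of $z$. More generally, pairing with $z$ shows that an expansion whose coefficients have $\ell_1$ norm at most $\sqrt K\|z\|_2/(2\epsilon)$ has error at least $\|z\|_2/2$. When $\gamma=0$, the error stays above a constant even for $K=N^{0.49}$. The theorem does not address ill-conditioned expansions with larger coefficients.

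*Proof:* Set
$$\eta=\tfrac13\min(\epsilon\kappa,\tfrac12-\kappa),\quad t=\lceil(D+1)/\eta\rceil,\quad d=t^2,\quad L=\lfloor\tfrac12N^{(\kappa+3\eta)/d}\rfloor .$$
Let $I=\{1,\dots,L\}^d$, $I'=\{1,\dots,2L\}^d$ and $s=L^d$. Then $|I'|=2^ds\le\sqrt N$.

Draw $g$ uniformly from $\mathbb Z_N^d$, and put $x=\sum_{n\in I}\delta_{n\cdot g}$. Each of the fewer than $|I'|$ nonzero differences of points of $I$ is orthogonal to $g$ with probability $1/N$. So, with probability at least $1-N^{-1/2}$, $x$ is the indicator of $s$ points, and $\|x\|_p\|x\|_q=s^{3/2+\gamma}$.

The signal $x*x$ has mass $s^2$ and at most $2^ds$ nonzeros. Each point of $I'$ is a sum of two points of $I$ in at most $s$ ways. Therefore
$$\|x*x\|_2\ge2^{-d/2}s^{3/2},\qquad|\langle x*x,\psi\rangle|\le sY_\psi,\quad\text{where }Y_\psi=\sum_{n\in I'}|\psi_{n\cdot g}|. \tag{9}$$

Expand $\mathbb EY_\psi^t$ as a sum over tuples $(n_1,\dots,n_t)$. Assign to each tuple a set of positions that carries a basis of its span over the field $\mathbb Z_N$. There are at most $2^t$ such sets. Fix one, of size $j$.

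- There are at most $|I'|^j\le N^{j/2}$ choices for the basis vectors.
- There are at most $(2L)^j$ choices for each remaining vector, since a point of a $j$-dimensional subspace is determined by $j$ suitable coordinates.
- The basis vectors give independent uniform values $n_i\cdot g$. As $\|\psi\|_\infty\le1$, each tuple contributes at most $(\|\psi\|_1/N)^j\le N^{-j/2}$.

It follows that $\mathbb EY_\psi^t\le2^t(2L)^{t^2}\le2^t\sqrt N$. By Markov's inequality and a union bound, $Y_\psi\le N^\eta$ for all $\psi\in\Psi$, except with probability $2^tN^{-1/2}$.

For large $N$, choose $g$ for which both events hold, and let $z=s^{-3/2-\gamma}x*x\in\mathcal C_{p,q}$. We have $4^{-d}KN^{3\eta}\le s\le K^{1+\epsilon}$. Hence (9) gives $\|z\|_2\ge2^{-d/2}K^{-(1+\epsilon)\gamma}$ and
$$|\langle z,\psi\rangle|/\|z\|_2\le2^{d/2}N^\eta s^{-1/2}\le2^{3d/2}N^{-\eta/2}K^{-1/2}.$$
The right side is at most $\epsilon K^{-1/2}$ for large $N$. ∎

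## IV. STABLE EMBEDDING OF COMPRESSIBLE PULSE STREAMS

The way around Theorem 1 is to let the dictionary depend on the signal. Each term of a stream is a combination of shifts of its short factor. That factor need only be described accurately *as a filter*, and such a description is cheap. The next lemma is the sampling argument of [12], [13], followed by a shrinkage step that controls the energy.

*Lemma 2:* For each integer $\ell\ge1$, there is a set of at most $(2N+1)^\ell$ signals with the following property. For every $u$ with $\|u\|_1\le1$, the set contains a *surrogate* $\tilde u$ such that
$$\|u-\tilde u\|_{\rm op}\le\eta_\ell:=4\sqrt{\log(8N)/\ell},\qquad\|\tilde u\|_2\le\|u\|_2 .$$

*Proof:* Let $\bar u$ be the average of $\ell$ independent elements of $\{0,\pm\delta_n\}$, each with mean $u$. Apply Hoeffding's inequality to the real and imaginary parts of all $N$ Fourier coefficients. With probability at least $1/2$, we get $\|u-\bar u\|_{\rm op}\le\eta_\ell/2$. Fix such an outcome.

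Form $\tilde u$ by reducing the modulus of each Fourier coefficient of $\bar u$ by $\eta_\ell/2$, stopping at zero. Then $\tilde u$ is real, $|\mathcal F\tilde u|\le|\mathcal Fu|$ pointwise, and $\|u-\tilde u\|_{\rm op}\le\eta_\ell$. There are at most $(2N+1)^\ell$ possible averages. ∎

Let $\mathcal M_{S,F}$ be the set of streams $x*h$ with $x$ $S$-sparse, $h$ $F$-sparse, and $\|x\|_2,\|h\|_2\le1$. A *cover of radius $\epsilon$* for a model is a finite set within $\ell_2$ distance $\epsilon$ of each of its signals.

*Theorem 2:* Let $1\le k\le N$ be an integer. Each of the following models has a cover $\mathcal Z$ with $\log|\mathcal Z|\le Ck\log N$ and the stated radius.

(a) $\mathcal C_{p,q}$, with radius $C_{p,q}k^{-b}$, provided that $\gamma\ge0$, $1<q<2$ and $k\ge(\log N)^{2q/(q-1)}$.

(b) $\mathcal M_{S,F}$, with radius $C\sqrt{(S+F)\log N/k}$.

*Proof:* (a) We treat each term according to which factor is short, as in Bony's paraproduct decomposition [14]. Take $\ell=\lceil k/J\rceil$, so that $\eta_\ell\le C\log N/\sqrt k$. Apply Lemma 2 to each of the vectors $s^{a-1/2}x^{(s)}$ and $f^{b-1/2}h^{(f)}$, and undo the scaling. This gives a list of $2J$ surrogates. The number of possible lists is at most $(2N+1)^{2J\ell}\le e^{Ck\log N}$. We now approximate $x*h$ in three steps.

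First, discard the terms with $\rho>k$. By Lemma 1, this costs at most $C_{p,q}k^{-b}$.

Second, replace each remaining term $u*w$ by $\tilde u*w$, where $u$ is the short factor. By (2) and the calculation behind (7), with $\alpha_s,\beta_f\le1$, the change has norm at most $\eta_\ell\rho^{-b}$. There are at most $2J$ terms of each ratio, so the total cost is at most
$$C_qJ\eta_\ell\le C_qk^{-1/2}\log^2N\le C_qk^{-b}.$$
The last step uses the hypothesis on $k$ and the identity $1/2-b=(q-1)/q$.

Third, the resulting signal is a linear combination of the at most $2JN$ circular shifts of the normalized nonzero surrogates. Since $\|\tilde u\|_2\le\|u\|_2$, (6) and (8) bound the $\ell_1$ norm of its coefficients by
$$\sum\|\tilde u\|_2\|w\|_1\le4\sum_{\rho\le k}\rho^{1/2-b}\le C_qk^{1/2-b}=:W.$$
By Maurey's lemma, the signal is within $W/\sqrt k=C_qk^{-b}$ of one of $(4JN+1)^k$ points that depend only on the list. Let $\mathcal Z$ consist of these points, over all lists.

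(b) Apply Lemma 2 with $\ell=k$ to $x/\sqrt S$ and $h/\sqrt F$, and undo the scaling. By (2),
$$\|x*h-\tilde x*\tilde h\|_2\le\|x-\tilde x\|_{\rm op}\|h\|_2+\|\tilde x\|_2\|h-\tilde h\|_{\rm op}\le(\sqrt S+\sqrt F)\,\eta_k .$$
There are at most $(2N+1)^{2k}$ products $\tilde x*\tilde h$. ∎

Geometrically, part (a) places $\mathcal C_{p,q}$ near a union of $N^{O(k)}$ subspaces of dimension $k$, just as for an ordinary $\ell_q$ ball. The model also contains that ball (take $x=\delta_0$). Covering the ball with $e^n$ points requires a radius of order $(\log(1+N/n)/n)^b$ when $\log N\le n\le N$ [19]. Hence the radius in (a) is optimal up to a constant for $k\le\sqrt N$ and large $N$.

*Corollary 1:* Let $\mathcal M$ be either model in Theorem 2, with cover $\mathcal Z$ of radius $\epsilon$. Fix $z\in\mathbb R^N$, and let $\Phi$ be as in (3) with $M\ge C(k\log N+t)$. With probability at least $1-e^{-t}$, the following holds for every noise vector $n$. If $y=\Phi z+n$ and $\hat z$ minimizes $\|y-\Phi w\|_2$ over $w\in\mathcal Z$, then
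$$\|z-\hat z\|_2\le3\epsilon+3\,{\rm dist}(z,\mathcal M)+4\|n\|_2 .$$

*Proof:* By (3) and a union bound, $\Phi$ multiplies every distance in $\mathcal Z\cup\{z\}$ by a factor in $[1/2,3/2]$. For each $w\in\mathcal Z$ we then have
$$\tfrac12\|z-\hat z\|_2\le\|y-\Phi\hat z\|_2+\|n\|_2\le\|y-\Phi w\|_2+\|n\|_2\le\tfrac32\|z-w\|_2+2\|n\|_2 .$$
Choose $w$ nearest to $z$. ∎

Part (b) has a consequence for the original sparse model. Suppose $S=F$, both factors are constant on their supports, and the pulses overlap so that $z$ has only $K$ nonzeros. With unit-norm factors, $\|z\|_2\ge\|z\|_1/\sqrt K=S/\sqrt K$. Hence $O(\epsilon^{-2}(K/S)\log^2N)$ measurements give relative error $\epsilon$. For $K=O(S)$, this number does not grow with the $2S$ degrees of freedom.

## V. STABLE RECOVERY OF COMPRESSIBLE PULSE STREAMS

The decoder in Corollary 1 searches an exponentially large set. We now give an efficient decoder, which uses a designed random matrix and never estimates $x$ or $h$.

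*Theorem 3:* Let $k\le N$ be a power of two. There is a random matrix $\Phi\in\{0,\pm1\}^{M\times N}$ with $M=O(k\log^3N)$, and a decoder that uses polynomially many arithmetic operations, with the following property. For each fixed $z\in\mathbb R^N$, with probability at least $1-1/N$, the estimate $\hat z$ computed from $\Phi z$ satisfies
$$\|z-\hat z\|_2\le C\|z-x*h\|_2+C_{p,q}\log(2k)\,R(k)\,\|x\|_p\|h\|_q$$
simultaneously for all $x,h\in\mathbb R^N$ and all $1\le p\le q\le2$.

The first term accounts for model mismatch and for noise added before sampling. The proof occupies the rest of this section.

### A. Joint concentration in time and frequency

If a convolution is spread out in time, then (2) forces it to be correspondingly concentrated in frequency. To quantify this, define
$$\mu_k(\phi)=\min\Big\{\|\phi\|_2,\ \frac{\|\phi\|_1}{\sqrt k},\ \sqrt{\frac Nk}\,\|\phi\|_A,\ \frac{\sqrt{\|\phi\|_1\|\phi\|_A}}{k^{1/4}}\Big\}.$$
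Let $\nu_k(z)$ be the infimum of $\sum_j\mu_k(z_j)$ over all finite decompositions $z=\sum_jz_j$. Then $\nu_k$ is homogeneous, subadditive and at most $\|\cdot\|_2$. By (1) and the definition,
$$\nu_1=\|\cdot\|_2,\qquad\nu_{k/2}\le\sqrt2\,\nu_k. \tag{10}$$

*Lemma 3:* Every $z\in\mathcal C_{p,q}$ satisfies $\nu_k(z)\le C_{p,q}\log(2k)R(k)$.

*Proof:* For $(p,q)=(1,2)$, use $\nu_k(z)\le\|z\|_2\le1$. Otherwise, Lemma 1 handles the terms with $\rho>k$.

Consider a remaining term $\phi=x^{(s)}*h^{(f)}$, and put $P=\alpha_s\beta_fs^{-a}f^{-b}$. By (2) and (5), we have $\|\phi\|_2\le P\sqrt s$, $\|\phi\|_1\le P\sqrt{sf}$ and $\|\phi\|_A\le P$. Thus
$$\mu_k(\phi)\le P\min\big\{s^{1/2},\ (sf/k)^{1/2},\ (N/k)^{1/2},\ (sf/k)^{1/4}\big\}.$$
Bound the minimum by a geometric mean, with weights
$$\begin{cases}(2a-2b,\ \ 2\gamma,\ \ 0,\ \ 2-4a)&\text{if }\gamma\ge0,\\(2a-2b,\ \ 0,\ \ -2\gamma,\ \ 4b)&\text{if }\gamma<0.\end{cases}$$
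In both cases the weights are nonnegative and sum to one, and the mean equals $s^af^bR(k)$. Hence $\mu_k(\phi)\le\alpha_s\beta_fR(k)$. Now use (6) to sum over the $O(\log2k)$ ratios $\rho\le k$. ∎

It remains to recover an arbitrary signal to within $O(\nu_k(z))$. For this we replace $\mu_k$ by the following $O(\log N)$ pairs of norms. Here $m$ ranges over the powers of two in $[1,N^2]$.

| Index $i$ | Norm $\lvert\phi\rvert_i$ | Dual norm $\lvert w\rvert_i^*$ |
|---|---|---|
| $0$ | $\lVert\phi\rVert_2$ | $\lVert w\rVert_2$ |
| time | $\lVert\phi\rVert_1/\sqrt k$ | $\sqrt k\,\lVert w\rVert_\infty$ |
| freq | $\sqrt{N/k}\,\lVert\phi\rVert_A$ | $\sqrt{k/N}\,\lVert w\rVert_{\rm op}$ |
| $m$ | $\lVert\phi\rVert_1/\sqrt m+\sqrt{m/k}\,\lVert\phi\rVert_A$ | $\min_{w=u+u'}\max\{\sqrt m\lVert u\rVert_\infty,\ \sqrt{k/m}\,\lVert u'\rVert_{\rm op}\}$ |

By (1), $\langle w,\phi\rangle\le|w|_i^*|\phi|_i$ for every $i$. Define the norm
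$$Q(w)=\min\Big\{\sum_i|w_i|_i:\ \sum_iw_i=w\Big\}.$$
For $\phi\ne0$, (1) shows that $m^*=\sqrt k\,\|\phi\|_1/\|\phi\|_A$ lies in $[1,N^{3/2}]$. The power of two $m\in(m^*/2,m^*]$ gives $|\phi|_m\le3k^{-1/4}\sqrt{\|\phi\|_1\|\phi\|_A}$. Hence $Q\le3\mu_k$, and the triangle inequality yields
$$Q\le3\nu_k. \tag{11}$$

### B. The measurements

We need a proxy for the signal in each dual norm. The building block is a linear sketch that returns one random entry, in the manner of the samplers in [15]. Its bias is small at every time index, and its variance is small at every frequency.

*Lemma 4:* Let $1\le m\le N^2$ and $r\in\mathbb R^N$. From $O(\log N)$ random measurements of $r$, with coefficients in $\{0,\pm1\}$, one can compute a vector $X$ such that
$$\|\mathbb EX-r\|_\infty\le3\|r\|_2/\sqrt m,\qquad\mathbb E\|X\|_1^2\le3m\|r\|_2^2 .$$

*Proof:* Place each index in a set $\Omega$ independently with probability $1/m$. Let $r_\Omega$ be $r$ with the entries outside $\Omega$ set to zero. Let $G$ be an $L\times N$ matrix of independent signs, with $L=\lceil32\log(2N^3)\rceil$.

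Measure $Gr_\Omega$, and compute $g=G^TGr_\Omega/L$. Let $j$ maximize $|g_j|$ over $\Omega$, and output $X=mg_j\delta_j$. If $\Omega$ is empty, output $X=0$.

Condition on $\Omega$, and write $\sigma_n=\|r_{\Omega\setminus\{n\}}\|_2$. For $n\in\Omega$, the difference $g_n-r_n$ is a sum of independent signs whose squared coefficients add up to $\sigma_n^2/L$. By Hoeffding's inequality, the event
$$\mathcal E=\{|g_n-r_n|\le\sigma_n/4\ \text{ for all }n\in\Omega\}$$
fails with probability at most $2Ne^{-L/32}\le N^{-2}$.

*Second moment.* On $\mathcal E$ we have $|g_j|\le\frac54\|r_\Omega\|_2$. In every case, $|g_j|\le\|r_\Omega\|_1\le\sqrt N\|r_\Omega\|_2$. Therefore
$$\mathbb E\|X\|_1^2\le m^2\big(\tfrac{25}{16}+\tfrac1N\big)\,\mathbb E\|r_\Omega\|_2^2\le3m\|r\|_2^2 .$$

*Bias.* Fix $n$. Since $\mathbb P(n\in\Omega)=1/m$, we have $\mathbb EX_n=\mathbb E[\,g_n\mathbf 1_{j=n}\mid n\in\Omega\,]$. Suppose that $n\in\Omega$ and $\mathcal E$ holds. If $j=n$, then $|g_n-r_n|\le\sigma_n/4$. If $j\ne n$, then
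$$|r_n|-\tfrac14\sigma_n\le|g_n|\le|g_j|\le|r_j|+\tfrac14\sigma_j\le\sigma_n+\tfrac14(|r_n|+\sigma_n),$$
so $|r_n|\le2\sigma_n$. In both cases, $|g_n\mathbf 1_{j=n}-r_n|\le2\sigma_n$. Outside $\mathcal E$, this difference is at most $\|r\|_1\le\sqrt N\|r\|_2$.

Finally, $\mathbb E[\sigma_n\mid n\in\Omega]\le\|r\|_2/\sqrt m$. We conclude that
$$|\mathbb EX_n-r_n|\le(2m^{-1/2}+N^{-3/2})\|r\|_2\le3\|r\|_2/\sqrt m .\qquad∎$$

*Lemma 5:* Fix $r\in\mathbb R^N$. From $O(k\log^3N)$ random measurements of $r$, with coefficients in $\{0,\pm1\}$, one can compute proxies $v_i$ such that, with probability at least $1-N^{-2}$,
$$|r-v_i|_i^*\le5\|r\|_2\quad\text{for all }i.$$

*Proof:* Take $v_0=0$. Next, take $v_{\rm time}=v_{\rm freq}=G^TGr/L$, where $G$ is a sign matrix with $L=\lceil Ck\log N\rceil$ rows. Apply (3), with $\delta=k^{-1/2}$, to $r$ and each of the $3N$ spikes, cosines and sines. With probability at least $1-N^{-3}$,
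$$\|r-v_{\rm time}\|_\infty\le\|r\|_2/\sqrt k,\qquad\|r-v_{\rm freq}\|_{\rm op}\le\sqrt{N/k}\,\|r\|_2 .$$

For each $m$, we use a median of means [16]. Form an odd number $T=O(\log N)$ of independent averages, each of $k$ independent copies of the vector $X$ in Lemma 4. Fix a frequency $\xi$. Since $|\mathcal FX(\xi)|\le\|X\|_1$, Chebyshev's inequality shows that the Fourier coefficient of each average is within $\sqrt{12m/k}\,\|r\|_2$ of $\mathcal F(\mathbb EX)(\xi)$ with probability at least $3/4$. A majority of the averages have this property, except with probability $e^{-T/8}$.

Define $\mathcal Fv_m(\xi)$ by taking the medians of the real and imaginary parts. This preserves conjugate symmetry, so $v_m$ is real. For a suitable $T$, a union bound over $\xi$ and $m$ gives, with probability at least $1-N^{-3}$,
$$\|\mathbb EX-v_m\|_{\rm op}\le\sqrt{24m/k}\,\|r\|_2 .$$
The splitting $r-v_m=(r-\mathbb EX)+(\mathbb EX-v_m)$ now shows that $|r-v_m|_m^*\le5\|r\|_2$.

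There are $O(\log N)$ values of $m$, and each uses $kT$ samplers of $O(\log N)$ rows. ∎

### C. The algorithm

The accuracy of the proxies is proportional to the norm of the measured signal. We therefore apply Lemma 5 repeatedly to the residual, using fresh measurements in each round as in [6]. The matrix $\Phi$ stacks independent blocks $\Phi_2,\Phi_4,\dots,\Phi_k$, where $\Phi_\ell$ is the matrix of Lemma 5 with parameter $\ell$. The total number of rows is $O(k\log^3N)$.

Each round reconciles the proxies through a convex program modeled on the Dantzig selector [17].

---
**Algorithm 1**

Inputs: blocks $\Phi_\ell$ and measurements $y_\ell=\Phi_\ell z$, for $\ell=2,4,\dots,k$.
Output: estimate $\hat z$.

$\hat z\leftarrow0$ {initialize}

**for** $\ell=2,4,\dots,k$, with all norms taken at parameter $\ell$, **do**

1. $y'\leftarrow y_\ell-\Phi_\ell\hat z$ {measure the residual}
2. Compute $(v_i)$ from $y'$ by Lemma 5 {form proxies}
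3. $E(w)\leftarrow\max_i|w-\hat z-v_i|_i^*$ {define the misfit}
4. $\hat z\leftarrow$ any $w$ that minimizes $Q(w)+E(w)/225$ to within a factor of 2 {update the estimate}

**end for**

**return** $\hat z$

---

Step 4 is a second-order cone program in $O(N\log N)$ variables. All of its norms are within a factor $N^{O(1)}$ of the Euclidean norm. Its optimal value is therefore within a factor $N^{O(1)}$ of $\max_i\|\hat z+v_i\|_2$. Inverse-polynomial accuracy relative to the data thus suffices, and the step takes polynomial time.

*Proof of Theorem 3:* The residual entering each round is independent of that round's block. Hence the conclusion of Lemma 5 holds in every round with probability at least $1-1/N$. Assume this event. Let $e_\ell$ be the error after round $\ell$, and put $e_1=\|z\|_2$.

In round $\ell$ we have $E(z)\le5e_{\ell/2}$. Let $w$ be the output of Step 4, and put $d=z-w$. For every $i$, the triangle inequality gives $|d|_i^*\le E(z)+E(w)$. Take a decomposition $d=\sum_id_i$ that attains $Q(d)$. Then
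$$\|d\|_2^2=\sum_i\langle d,d_i\rangle\le\big(E(z)+E(w)\big)\big(Q(z)+Q(w)\big).$$
The AM–GM inequality and the choice of $w$ give
$$e_\ell\le\frac{15}2\Big(Q(z)+Q(w)+\frac{E(z)+E(w)}{225}\Big)\le\frac{45}2\Big(Q(z)+\frac{E(z)}{225}\Big).$$
By (11), it follows that $e_\ell\le68\,\nu_\ell(z)+\frac12e_{\ell/2}$. Since $68+250/\sqrt2<250$, induction using (10) yields
$$\|z-\hat z\|_2\le250\,\nu_k(z). \tag{12}$$
Finally, $\nu_k(z)\le\|z-x*h\|_2+\nu_k(x*h)$ for all $x$ and $h$. Lemma 3 and homogeneity complete the proof. ∎

Inequality (12) also applies outside the pulse-stream model. A signal with $K_1$ nonzero samples and $K_2$ nonzero Fourier coefficients has $\|z\|_1\|z\|_A\le\sqrt{K_1K_2/N}\,\|z\|_2^2$. Algorithm 1 recovers it with relative error $O\big((K_1K_2/(Nk))^{1/4}\big)$, which can be small even when $k\ll\min(K_1,K_2)$.

## VI. LOWER BOUNDS

The hard instances are streams of disjoint triangular pulses with known shape and known locations.

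*Theorem 4:* Let $M\le N/4$. Consider any random $M\times N$ matrix and any decoder.

(a) For all $1\le p\le q\le2$, some $z\in\mathcal C_{p,q}$ incurs error at least $R(M)/8$ with probability at least $1/4$.

(b) If $S\le F\le N/2$ and $F/(2S)\le M\le F/2$, some $z\in\mathcal M_{S,F}$ incurs error at least $\frac14\sqrt{F/M}$ with probability at least $1/4$.

Both statements hold even if $x$ is known in advance.

*Proof:* Let $L\ge1$ be an integer with $4ML\le N$, and let $x$ be the indicator of $\{0,\dots,L-1\}$. For $g\in\mathbb R^{2M}$, put $h=\sum_{j=0}^{2M-1}g_j\,\delta_{2Lj}*x$.

The signal $x*h$ consists of disjoint copies of the triangle $x*x$, which has mass $L^2$ and fewer than $2L$ nonzeros. Hence
$$\|x*h\|_2\ge L^{3/2}\|g\|_2/\sqrt2,\qquad\|x\|_p\|h\|_q\le L^{3/2+\gamma}(2M)^b\|g\|_2 .$$
Thus $\mathcal C_{p,q}$ contains the Euclidean ball of radius $r_0=L^{-\gamma}(2M)^{-b}/\sqrt2$ in a fixed subspace $V$ of dimension $2M$.

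Draw $z$ uniformly from the sphere of radius $r_0$ in $V$. Fix the matrix and any randomness in the decoder. Let $P$ project onto an $M$-dimensional subspace of $V$ that lies in the nullspace. By symmetry, $\|Pz\|_2\ge r_0/\sqrt2$ with probability $1/2$.

The reflection $z\mapsto z-2Pz$ preserves this event, the distribution of $z$, and the measurements. The decoder errs by at least $\|Pz\|_2$ on one signal of each reflected pair. So its error is at least $r_0/\sqrt2$ with probability at least $1/4$. Averaging yields a fixed $z$ with the same property.

For (a), take $L=1$ if $\gamma\ge0$, and $L=\lfloor N/(4M)\rfloor\ge N/(8M)$ otherwise. Since $b\le1/2$ and $|\gamma|\le1/2$, we get $r_0/\sqrt2\ge R(M)/8$.

For (b), take $p=q=2$ and $L=\lfloor F/(2M)\rfloor\ge F/(4M)$. Then $x$ is $S$-sparse, $h$ is $F$-sparse, and $r_0/\sqrt2=\sqrt L/2$. ∎

Suppose $C\log^3N\le M\le N/4$, and choose $k$ of order $M/\log^3N$ in Theorem 3. The upper and lower bounds then differ by a factor $O_{p,q}(\log^{5/2}N)$. This proves the minimax rate stated in the abstract.

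## VII. CONCLUSIONS

We have determined, up to logarithmic factors, how accurately the convolution of two compressible signals can be recovered from nonadaptive random linear measurements. For $1\le p\le q\le2$ with $1/p+1/q\ge3/2$, the rate is that of the less compressible factor alone. This holds even on the boundary of that range, where well-conditioned sparse approximation fails in every dictionary of polynomial size. Outside the range, the same algorithm remains nearly optimal, and a power of $N/M$ becomes unavoidable.

Several questions remain open. Our efficient decoder needs a designed matrix, and we have proved its stability only against perturbations of the signal. Corollary 1 tolerates arbitrary measurement noise but uses exhaustive search. We do not know whether Gaussian measurements admit an efficient decoder with the same rate, or how far the factor $\log^3N$ can be reduced.
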